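# Worst-Case Mixed-Integer Proximity Has Order $n\Delta$, Even for Integral Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that the distance between optimal solutions of a mixed-integer program with integral data and its linear relaxation is not bounded by any function of the largest subdeterminant $\Delta$. This disproves a conjecture of Paat, Weismantel and Weltge. With $n$ variables, only one of them continuous, the distance can be at least $(n-4)/2$ when $\Delta=2$, and at least $(1/2-o(1))\,n\Delta$ as $n,\Delta\to\infty$. For $P(A,b)=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$ with $m$ equations, we show that the mixed-integer vertex distance bound $(n-m)\Delta(A)/\gcd(A)$ is asymptotically optimal for each fixed value $\gcd(A)\ge2$. We also find the exact bound when $\Delta(A)=2$. The pure integer case of the conjecture is not settled here.

**Keywords:** Mixed-integer programming, proximity, subdeterminants, vertex distance, integrality gap.

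## 1. Introduction

Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$, let $b\in\mathbb Z^m$ and put
$$P=P(A,b)=\{x\in\mathbb R^n_{\ge0}:Ax=b\}.$$
For an index set $\tau$, we write $A_\tau$ and $x_\tau$ for the corresponding columns of $A$ and entries of $x$. A *basis* is a set $\gamma$ of $m$ indices with $\det(A_\gamma)\ne0$. The maximum and the greatest common divisor of the numbers $|\det(A_\gamma)|$ are denoted by $\Delta(A)$ and $\gcd(A)$. For any matrix $B$, let $\Delta^*(B)$ be the largest absolute determinant of a square submatrix of any order.

For a nonempty set $I\subseteq\{1,\dots,n\}$, let $P_I=\{x\in P:x_I\in\mathbb Z^I\}$. If $P_I\ne\emptyset$, the *mixed-integer vertex distance* is
$$d_I(A,b)=\max_{x^*}\ \min_{z\in P_I}\|x^*-z\|_\infty,$$
where $x^*$ runs over the vertices of $P$. In the pure integer case $I=\{1,\dots,n\}$ we omit the subscript.

Williams [11] proved the sharp bound
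$$d(A,b)\le\frac{\Delta(A)}{\gcd(A)}-1\tag{1}$$
for $n=m+1$, and raised the question of how tight the general proximity bounds are. The same bound holds for $m=1$ by Aliev et al. [2] and for $m=2$ by Kuhlmann and Xu [6]. A Euclidean analogue in terms of $\sqrt{\det(AA^T)}$ holds for all $m$ and $n$ [1].

The general bounds are usually stated for programs
$$\max\{c^Tx: Bx\le h,\ x\in\mathbb R^n,\ x_J\in\mathbb Z^J\}\tag{2}$$
with $B$ integral. Cook et al. [4] showed that, whenever (2) has an optimal solution, it has one within $\ell_\infty$-distance $n\Delta^*(B)$ of any optimal solution of its linear relaxation. Paat et al. [8] replaced $n$ by $|J|$. For pure integer programs with integral $h$ and an optimal vertex of the relaxation, Celaya et al. [3] replaced $n$ by $(4n+2)/9$.

An example of Lovász [9, Section 17.2] and its extension in [5] show that the factor $n$ is needed when $h$ is fractional. For integral $h$, the best lower bound known to us is of order $\Delta^*(B)$. Paat et al. [8, Conjecture 1] conjectured that, for integral $B$ and $h$, proximity between any two programs (2) that differ only in $J$ is bounded by a function of $\Delta^*(B)$ alone.

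We show that this is false, and that the general bounds have the correct order of magnitude. We begin with the upper bounds that our examples will match. Write
$$k=\min\{|I|,\,n-m\}.$$
The following proposition is the argument of [4] and [8], combined with an estimate for circuits.

**Proposition 1.** *If $P_I\neq\emptyset$, then*
$$d_I(A,b)<k\,\frac{\Delta(A)}{\gcd(A)}.\tag{3}$$
*If in addition the affine hull of $P$ contains no integer point, then*
$$d_I(A,b)<k\,\frac{\Delta(A)}{2}.\tag{4}$$

**Theorem 1.** *Let $g\ge2$ and $s\ge1$ be integers, put $q=gs$, and let $k\ge q$ and $D\ge q-1$ be integers. There are integral $A$, $b$ and an index set $I$ with*
$$n-m=|I|=k,\qquad \gcd(A)=g,\qquad \Delta(A)=\Delta^*(A)=gD,$$
*such that $P$ is a polytope whose affine hull contains no integer point, $P_I\ne\emptyset$, and*
$$d_I(A,b)\ge D\Big(k-\frac kq-s+\frac1g\Big).\tag{5}$$
*There are also such instances with $\gcd(A)=1$ and $n-m=k+1$, all other properties being unchanged.*

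Taking $g=2$ and $s=\lceil D/2\rceil$ gives, for every $D\ge 1$ and every $n-m\ge D+1$, an instance with $\Delta(A)/\gcd(A)=D$ and
$$d_I(A,b)\ge(n-m)\Big(\frac{\Delta(A)}{\gcd(A)}-1\Big)-\frac{D^2}{2}.$$
Thus, up to a term independent of the dimension, the whole right-hand side of (1) can be incurred once for each of the $n-m$ dimensions.

Next fix $g$, let $k,D\to\infty$ and take $s=\lfloor\sqrt{\min\{k,D\}}\rfloor$. The right-hand side of (5) is then $(1-o(1))kD$. Hence (3) is asymptotically optimal for each fixed $\gcd(A)\ge2$. The case $g=2$ shows that (4) is asymptotically optimal even among matrices with $\gcd(A)=1$.

For optimisation problems, the same effect occurs with a full-dimensional polytope that contains integer points, and with a single continuous variable.

**Theorem 2.** *Let $s\ge1$, $n\ge2s+2$ and $D\ge2s-1$ be integers. There are integral $B$, $h$, $c$ and a set $J$ of $n-1$ indices such that $\Delta^*(B)=2D$, the set $\{x:Bx\le h\}$ is an $n$-dimensional polytope containing the origin, and the following holds. If $z$ is optimal for (2), $x$ is optimal for its linear relaxation and $y$ is optimal for the corresponding pure integer program, then*
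$$\|x-z\|_\infty\ge D\Big(n-s-\frac32-\Big\lceil\frac{n-2}{2s}\Big\rceil\Big),\qquad\text{whereas}\qquad\|x-y\|_\infty=\frac D2.\tag{6}$$

For $s=D=1$ we obtain $\Delta^*(B)=2$ and $\|x-z\|_\infty\ge(n-4)/2$. This disproves the conjecture of [8].

If $n,D\to\infty$ and $s=\lfloor\sqrt{\min\{n,D\}}\rfloor$, the lower bound in (6) is $(1/2-o(1))\,n\Delta^*(B)$. The bounds of [4] and [8] are therefore tight for integral data up to a factor $2+o(1)$. Since $1/2>4/9$, the bound of [3] can fail when just one integrality constraint is dropped.

For the smallest nontrivial value of $\Delta(A)$, we determine the worst case exactly.

**Theorem 3.** *If $\Delta(A)\le2$ and $P_I\ne\emptyset$, then*
$$d_I(A,b)\le\max\{1,\,k/2\}.\tag{7}$$

The following example attains (7) for every $k\ge2$. Consider nonnegative variables subject to
$$2v_0=1,\qquad p_i=v_{i-1}+v_i\quad(1\le i\le k),\qquad t=v_0+v_1+\dots+v_k,$$
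where only $p_1,\dots,p_k$ must be integral. After halving the first row, the matrix consists, up to signs, of an interval matrix and unit columns, so it is totally unimodular. Hence $\Delta(A)=\Delta^*(A)=2$, and $n-m=|I|=k$.

The vertex with $v_1=\dots=v_k=0$ has $t=1/2$. At a mixed-integer point, every $v_i$ lies in $1/2+\mathbb Z$, so $t\ge(k+1)/2$. Such a point exists, namely $v_0=\dots=v_k=1/2$. The last step of Section 2 turns this example into one with $\gcd(A)=1$.

Our examples also apply to the integrality gap and to the $\ell_1$-norm. If $P_I\neq\emptyset$ and the relaxation is bounded, put
$$IG_I(c,A,b)=\min_{x\in P_I}c^Tx-\min_{x\in P}c^Tx.$$
By (3), this gap is at most $k\,(\Delta(A)/\gcd(A))\,\|c\|_1$. In the $\ell_1$-norm, Lee et al. [7, Corollary 6] proved the mixed-integer proximity bound
$$3m^2\log_2\big(2\sqrt{2m}\,\Delta(A)^{1/m}\big)\,\Delta(A).$$
The next corollary shows that the first of these bounds is asymptotically optimal for fixed $\gcd(A)\ge 2$, and that the factor $m^2\Delta(A)$ in the second is necessary.

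**Corollary 1.**

*(i) For the instances constructed for Theorem 1, there is a vector $c$ with $\|c\|_1=1$ such that $IG_I(c,A,b)$ is at least the right-hand side of (5).*

*(ii) For all integers $k\ge2$ and $D\ge1$, there is an instance with $m=3k+4$, $\gcd(A)=1$, $\Delta(A)=2D$ and $P_I\neq\emptyset$, in which some vertex of $P$ has $\ell_1$-distance at least $(k^2-1)\Delta(A)/4$ from $P_I$.*

Two ingredients of our construction are standard. Adding up many rounding errors in one coordinate goes back to Lovász's example, and multiplying a coordinate by a large coefficient is used in [5] and [8]. What is new is the source of the errors. We create one fractional value and let the integrality constraints copy it along an interval matrix, which does not increase the subdeterminants.

We leave two questions open. First, our results do not decide whether (1) holds for all pure integer programs. Second, for $\gcd(A)=1$ with no assumption on $P$, they place the best constant in front of $k\Delta(A)$, as $k\to\infty$, only between $1/2$ and $1$.

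## 2. Proof of Theorem 1

We use two standard facts. A $0/1$ matrix in which the ones of each row are consecutive is totally unimodular [9, Section 19.3]. Further, for a nonzero integral matrix, $\Delta^*$ is unchanged by negating or repeating a row, and by appending a row or column whose only nonzero entry is $\pm1$. We call these operations *harmless*.

Define the following linear forms in the variables $v_1,\dots,v_k,t$:
$$V=v_1+\dots+v_s,\qquad W=v_1+\dots+v_k,$$
$$\pi_i=\begin{cases}t-v_i,&1\le i<q,\\ v_{i-q+1}+\dots+v_i,&q\le i\le k.\end{cases}$$
Note that $s<q\le k$. Let $M$ be the matrix whose rows are the coefficient vectors of
$$\pi_1,\ \dots,\ \pi_k,\qquad W-t,\qquad Dt,\qquad gV.$$

**Lemma 1.** *We have $\Delta^*(M)\le gD$.*

*Proof.* Replace the row $gV$ by $V$. It suffices to show that every square submatrix $N$ of the resulting matrix satisfies $|\det N|\le D$.

Outside the column of $t$, each row is zero or, up to sign, the indicator vector of an interval. This part of the matrix is therefore totally unimodular, and we may assume that $N$ uses the column of $t$.

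If $N$ uses the row $Dt$, expansion along that row gives $|\det N|\le D$.

Otherwise, the nonzero entries in the column of $t$ equal $\pm1$ and lie in the $q$ rows $\pi_1,\dots,\pi_{q-1},W-t$. If all of these rows occur in $N$, add $\pi_1$ to $W-t$. This produces $v_2+\dots+v_k$, which is an interval row and does not involve $t$. So we may assume that the column of $t$ has at most $q-1$ nonzero entries. Expansion along this column gives $|\det N|\le q-1\le D$. $\square$

**Lemma 2.** *Suppose that $v\in[0,1]^k$, $V\le1/g$ and $\pi_1,\dots,\pi_k\in\mathbb Z$. Then $v_1=\dots=v_s=\theta$ for some $\theta\in[0,1/q]$. If $\theta>0$, then for all $i$*
$$v_i=\begin{cases}\theta,&q\nmid i,\\ 1-(q-1)\theta,&q\mid i.\end{cases}\tag{8}$$

*Proof.* The numbers $v_1,\dots,v_{q-1}$ are all congruent to $t$ modulo $1$. The first $s$ of them lie in $[0,1/2]$, so they share a common value $\theta$. The inequality $s\theta\le1/g$ gives $\theta\le1/q$.

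Let $\theta>0$. A non-integral residue class modulo $1$ has exactly one representative in $[0,1]$. Hence $v_i=\theta$ for all $i<q$. Since $0<(q-1)\theta<1$, the integrality of $\pi_q$ gives $v_q=1-(q-1)\theta\in(0,1)$. Finally, $v_i-v_{i-q}=\pi_i-\pi_{i-1}$ is an integer for $i>q$, and (8) follows by induction. $\square$

*Proof of Theorem 1.* Let $Ax=b$ be the system
$$p_i=\pi_i,\quad v_i+v_i'=1\quad(1\le i\le k),\qquad t'=W-t,\qquad T=Dt,\qquad gV=1\tag{9}$$
in the nonnegative variables $v,v',p\in\mathbb R^k$ and $t,t',T$. Let $I$ index $p_1,\dots,p_k$. Then $m=2k+3$ and $n=3k+3$. The polyhedron $P$ is bounded, and the equation $gV=1$ excludes integer points from its affine hull.

*Subdeterminants.* The matrix $A$ arises from $M$ by harmless operations, so $\Delta^*(A)\le gD$. The columns of $p,v',t',t,v_1$ have determinant $\pm gD$. Hence $A$ has rank $m$ and $\Delta(A)=\Delta^*(A)=gD$. The last row makes every maximal minor divisible by $g$, and the columns of $p,v',t',T,v_1$ have determinant $\pm g$. Hence $\gcd(A)=g$.

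*Mixed-integer points.* The values $v_1=\dots=v_k=t=1/q$ determine a point of $P_I$. At any point of $P_I$, Lemma 2 applies with $\theta=1/q$, because $V=1/g$. By (8), all $v_i$ equal $1/q$. Therefore
$$T=Dt\le DW=Dk/q\qquad\text{on }P_I.\tag{10}$$

*A distant vertex.* Put $v_1=1/g$, $v_2=\dots=v_s=0$, $v_i=1$ for $i>s$, and $t=W=k-s+1/g$. Since $t\ge1$, all $\pi_i$ are nonnegative, so these values determine a point of $P$. A vertex $x^*$ that maximises $T$ over $P$ therefore has
$$T\ge D(k-s+1/g).\tag{11}$$
Comparing (10) with (11) proves (5).

*Passing to $\gcd(A)=1$.* Introduce nonnegative variables $\sigma,\sigma'$ and replace $gV=1$ by
$$gV+\sigma=1,\qquad\sigma+\sigma'=0.$$
This appends a unit column, a unit row and another unit column, so it is harmless. It raises $n-m$ by one, and it changes $P$ and $P_I$ only by adding two zero coordinates.

The columns of $p,v',t',T,\sigma,\sigma'$ now have determinant $\pm1$, while those of $p,v',t',t,v_1,\sigma'$ have determinant $\pm gD$. Thus the new matrix has $\gcd(A)=1$ and $\Delta(A)=\Delta^*(A)=gD$. $\square$

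*Proof of Corollary 1.* For (i), take the objective $-T$ and compare (10) with (11).

For (ii), take the instance with $\gcd(A)=1$ for $g=2$ and $s=1$. Append $k$ new variables $T_j$ and the equations $T_j=T$. These operations are harmless and preserve $\gcd(A)$ and $\Delta(A)$, and now $m=3k+4$. By (10) and (11), the vertex $x^*$ differs from every point of $P_I$ by at least $D(k-1)/2$ in each of the $k+1$ coordinates $T,T_1,\dots,T_k$. $\square$

## 3. Proof of Theorem 2

*Proof.* We use the forms of Section 2 with $g=2$, $q=2s$ and $k=n-2$. In the $n$ variables $(v,t,T)$, consider the problem of maximising
$$2Dk\cdot V+T$$
subject to
$$0\le v_i\le1\quad(1\le i\le k),\qquad 2V\le1,\qquad t\le W,\qquad 0\le T\le Dt.\tag{12}$$
The feasible region is bounded and contains the origin. For small $\varepsilon>0$, the point with all $v_i=\varepsilon$, $t=\varepsilon/2$ and $T=\varepsilon/4$ lies in its interior.

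Each $\pi_i$ involves $v_i$ with coefficient $\pm1$ and no $v_j$ with $j>i$. Hence the map
$$(v,t,T)\mapsto(\pi_1,\dots,\pi_k,t,T)$$
is given by a unimodular matrix $U$. Let $B$, $h$ and $c$ describe the problem in these new coordinates. They are integral. Let $J$ index all the new coordinates except $t$.

*Subdeterminants.* Let $C$ consist of the coefficient rows of (12) together with the rows of $U$. It arises from $M$ by harmless operations, so $\Delta^*(C)\le2D$ by Lemma 1.

The matrix $CU^{-1}$ consists of $B$ and an identity matrix. Every subdeterminant of $B$ is therefore, up to sign, an $n\times n$ minor of $CU^{-1}$, and hence of $C$. This gives $\Delta^*(B)\le2D$. The rows $2V,v_2,\dots,v_k,Dt-T,T$ show that equality holds.

*The linear and the pure integer optima.* The constraints imply $V\le1/2$ and $T\le D(V+k-s)$. So the optimal solutions $x$ of the relaxation are the feasible points with
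$$V=\tfrac12,\qquad v_i=1\ \ (i>s),\qquad t=k-s+\tfrac12,\qquad T=D\big(k-s+\tfrac12\big).\tag{13}$$

Since $U$ is unimodular, an integer point has $v\in\{0,1\}^k$, and so $V=0$. The unique pure integer optimum $y$ thus has $v_i=0$ for $i\le s$, $v_i=1$ for $i>s$, $t=k-s$ and $T=D(k-s)$. The points $x$ and $y$ differ by at most $1/2$ in each of $\pi_1,\dots,\pi_k,t$, and by exactly $D/2$ in $T$. Hence $\|x-y\|_\infty=D/2$.

*The mixed-integer optima.* The point with $v_1=\dots=v_k=t=1/q$ and $T=0$ is feasible for (2) and has objective value $Dk$. Every feasible point with $V=0$ has value at most $D(k-s)<Dk$. So an optimal solution $z$ of (2) has $V>0$, and Lemma 2 applies with $\theta>0$.

By (8), any $q$ consecutive entries of $v$ sum to $1$. At $z$ we therefore have
$$T\le DW\le D\lceil k/q\rceil.$$
Together with (13), this gives
$$\|x-z\|_\infty\ge D\Big(k-s+\frac12-\Big\lceil\frac kq\Big\rceil\Big),$$
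which is the inequality in (6). $\square$

## 4. Proofs of Proposition 1 and Theorem 3

A *circuit* is a nonzero integer vector in $\ker A$ with inclusion-minimal support and coprime entries. A vector $u$ is *conformal* to $w$ if $u_iw_i>0$ whenever $u_i\ne0$. Every $w\in\ker A$ is a nonnegative combination of at most $n-m$ circuits conformal to $w$, by Carathéodory's theorem applied to the cone of kernel vectors conformal to $w$.

Let $S$ be the set of indices $i$ such that $x_i>0$ for some $x\in P$. Then
$$\operatorname{aff}P=\{x:Ax=b,\ x_i=0\text{ for all }i\notin S\}.$$
The following estimate comes from an $m\times(m+1)$ submatrix, which is the setting of (1).

**Lemma 3.** *Let $P\neq\emptyset$ and let $u$ be a circuit supported in $S$. Then $\|u\|_\infty\le\Delta(A)/\gcd(A)$. If $\operatorname{aff}P$ contains no integer point, then also $\|u\|_\infty\le\Delta(A)/2$.*

*Proof.* Pick $j\in\operatorname{supp}(u)$. Extend $\operatorname{supp}(u)\setminus\{j\}$ to a maximal subset $\tau\subseteq S$ indexing independent columns, and extend $\tau$ to a basis $\gamma$.

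The kernel of $A'=A_{\gamma\cup\{j\}}$ is spanned by the restriction of $u$. By Cramer's rule, the vector of signed maximal minors of $A'$ equals $\pm\gcd(A')$ times this restriction. Hence $\|u\|_\infty\le\Delta(A)/\gcd(A')$. The first claim follows because $\gcd(A)$ divides $\gcd(A')$.

If $\gcd(A')=1$, the columns of $A'$ generate $\mathbb Z^m$. Then $b=Ay$ for an integer vector $y$ supported in $\gamma\cup\{j\}$. Both $b$ and the $j$-th column lie in the column span of $A_\tau$, so $y$ vanishes on $\gamma\setminus\tau$. Thus $y$ is an integer point of $\operatorname{aff}P$. If there is no such point, then $\gcd(A')\ge2$, which gives the second claim. $\square$

We also use the following result of Paat et al. [8, Lemma 1].

**Lemma 4** ([8]). *Let $u^1,\dots,u^r\in\mathbb Z^d$ with $d\geq 1$, and let $\alpha_1,\dots,\alpha_r\ge0$ satisfy $\sum_l\alpha_l\ge d$. Then there are $\beta_l\in[0,\alpha_l]$, not all zero, with $\sum_l\beta_lu^l\in\mathbb Z^d$.*

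*Proof of Proposition 1.* Let $x^*$ be a vertex of $P$, and choose $z$ in the closed set $P_I$ minimising $\|x^*-z\|_1$. We may assume $z\ne x^*$. Write
$$x^*-z=\sum_{l=1}^r\alpha_lu^l$$
with $r\le n-m$, $\alpha_l>0$ and circuits $u^l$ conformal to $x^*-z$. These circuits are supported in $S$.

Suppose that $\beta_l\in[0,\alpha_l]$ are not all zero. By conformality, $z+\sum_l\beta_lu^l$ lies coordinatewise between $z$ and $x^*$. It thus belongs to $P$ and is strictly closer to $x^*$ than $z$ is. By the choice of $z$, the vector $\sum_l\beta_lu^l_I$ is not integral.

It follows that each $\alpha_l<1$, so $\sum_l\alpha_l<n-m$. By Lemma 4, also $\sum_l\alpha_l<|I|$. Therefore $\|x^*-z\|_\infty<k\max_l\|u^l\|_\infty$, and Lemma 3 gives (3) and (4). $\square$

*Proof of Theorem 3.* Let $x^*$ be a vertex of $P$.

*Case 1: $\operatorname{aff}P$ contains no integer point.* By Lemma 3, every circuit supported in $S$ has entries in $\{0,\pm1\}$.

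By Cramer's rule, a solution of $Ax=b$ lies in $\frac12\mathbb Z^n$ if its non-integral entries index independent columns. This applies to $x^*$. It also applies to any vertex of $\{x\in P:x_I=\bar z_I\}$, where $\bar z\in P_I$. We can therefore choose $z\in P_I\cap\frac12\mathbb Z^n$ minimising $\|x^*-z\|_1$.

The vector $2(x^*-z)$ is integral. Repeatedly subtracting a conformal circuit gives
$$2(x^*-z)=u^1+\dots+u^r,$$
where the $u^l\in\{0,\pm1\}^n$ are conformal to $x^*-z$ and need not be distinct.

The vectors $u_I$ with $u\in\ker A\cap\mathbb Z^n$, taken modulo $2$, form a vector space of dimension at most $k$. If $r>k$, some nonempty subfamily of the $u^l$ therefore has a sum that is even on $I$. Adding half of this sum to $z$ gives a closer point of $P_I\cap\frac12\mathbb Z^n$, which is impossible. Hence $r\le k$ and $\|x^*-z\|_\infty\le k/2$.

*Case 2: $\operatorname{aff}P$ contains an integer point.* We show that $P$ contains an integer point within distance $1$ of $x^*$. This is essentially due to Veselov and Chirkov [10], and we include the argument for completeness.

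Assume that $x^*$ is not integral. Put
$$Z=\{i:x_i^*=0\},\qquad K=\{w\in\ker A:w_Z\ge0\}.$$
The cone $K$ is generated by $P-x^*$. Since $x^*$ is a vertex, $w=0$ is the only kernel vector with $w_Z=0$.

Let $e$ span an extreme ray of $K$, and pick $j\in Z$ with $e_j>0$. The columns indexed by $\operatorname{supp}(x^*)\cup\operatorname{supp}(e)$ have a one-dimensional kernel. After removing $j$, this index set extends to a basis $\gamma$. As $x^*$ is not integral, $|\det(A_\gamma)|=2$.

Scale $e$ so that $e_j=1$. Cramer's rule gives $\|e\|_\infty\le1$. Both $e_\gamma$ and $x^*_\gamma$ lie in the lattice $A_\gamma^{-1}\mathbb Z^m$, which contains $\mathbb Z^m$ with index $2$. Hence $e$ or $x^*+e$ is integral.

If $x^*+e$ is integral for some extreme ray, we are done. Indeed, its entries are nonnegative on $Z$ and greater than $-1$ elsewhere, so it lies in $P$.

Suppose instead that all the scaled vectors $e$ are integral. Take an integer point of $\operatorname{aff}P$ and add a large multiple of an integer vector from the relative interior of $K$. This gives an integer vector $y$ with $w=y-x^*\in K$. Note that $w_Z$ is integral.

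Write $w$ as a positive combination of some of the vectors $e$, and subtract one of these vectors from $w$. Since $e_Z$ is a nonzero $0/1$ vector supported in $\operatorname{supp}(w_Z)$, the result lies in $K$ and has a smaller coordinate sum on $Z$. Repeating this step, we reach $0$. Thus $w$ is integral, and so is $x^*=y-w$, a contradiction. $\square$
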